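# Shrinking a Minimiser: A Short Proof of Identifiability for Expander Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

An Expander sparse autoencoder has a real-valued decoder $\mathbf W$ supported on the edges of a left $d$-regular expander. Mendoza-Smith (2026) proved that if its columns are sufficiently flat, then $\mathbf W$ obeys an $\ell_1$ lower bound on $2k$-sparse vectors, so that noiseless $k$-sparse codes are identifiable. Earlier proofs of such bounds either sort the coordinates and estimate a weighted sum of collisions, or extract a matching with Hall's theorem. We give a short, self-contained proof that needs neither. We take a worst-case vector, shrink its nonzero coordinates by a common amount, and count the negative entries of one submatrix. Expansion is applied once, to a single set. The hypotheses and the constant are those of the original theorem.

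## 1 Introduction

Sparse autoencoders (SAEs) describe an activation of a neural network by a few columns of a learned dictionary. Since the dictionary has more columns than rows, one would like to know that no other sparse code describes the same activation. This is a question in compressed sensing, and for the adjacency matrix of an expander it is settled by the $\ell_1$ restricted isometry property, or RIP-1 (Berinde et al., 2008).

Mendoza-Smith (2026) introduced **Expander SAEs**, which fix the graph and learn the weights on its edges. The main theorem of that paper extends the RIP-1 lower bound to these weights. Its proof handles an arbitrary sparse vector, and most of the work goes into accounting for the different sizes of the coordinates. We observe that this accounting is unnecessary at a vector that minimises $\|\mathbf W\mathbf u\|_1/\|\mathbf u\|_1$. Our contributions are as follows.

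- **A short proof.** After changes of sign, we bound one number, the sum of the entries in the columns used by a minimiser, from both sides. Minimality gives the upper bound and an unweighted count gives the lower bound. The only outside fact needed is that a continuous function attains its minimum on a compact set.

- **Full strength.** The proof gives the exact constant for every admissible real expansion parameter. The weights may have either sign and may vanish on edges of the mask.

**Related work.** We know of two earlier routes to bounds of this form.

The first is the collision argument of Berinde et al. (2008, Lemma 9). It also appears in Jafarpour et al. (2009) and, recently, in Dagli et al. (2026, Appendix A.2). Bah and Tanner (2013) note that it allows signed entries, and Mendoza-Smith (2026) adapts it to learned weights. The second route, proposed as a simplification by Khajehnejad et al. (2009, Appendix D), applies Hall's theorem and allows weights close to one. Section 4 compares both with our proof.

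Our ingredients have precedents. The estimate of a column's $\ell_1$ norm by its flatness is taken from Mendoza-Smith (2026). Perturbing a minimiser along the indicator of its support is a finite-difference analogue of summing the eigenvalue equations of the graph $1$-Laplacian over a nodal domain (Chang, 2016, Section 3.1). Khajehnejad et al. (2009, Theorem 3.4) use a related sign observation for null vectors of an adjacency matrix: a row that meets the support must meet both its positive and its negative part. To our knowledge, RIP-1 has not previously been proved by combining minimality with a sign count, even for binary matrices.

## 2 Background

A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates, written $\|\mathbf x\|_0\le k$. An SAE with decoder $\mathbf W=[\mathbf w_1\mid\cdots\mid\mathbf w_n]\in\mathbb R^{m\times n}$ and bias $\mathbf b_{\rm dec}$ maps a code $\mathbf x$ to $\mathbf b_{\rm dec}+\mathbf W\mathbf x$. Given an activation $\mathbf h$, ideal sparse decoding solves

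$$
\min_{\|\mathbf x\|_0\le k}\ \|\mathbf h-\mathbf b_{\rm dec}-\mathbf W\mathbf x\|_2^2 . \tag{1}
$$

### 2.1 Expander masks

A *left $d$-regular mask* is a matrix $\mathbf M\in\{0,1\}^{m\times n}$ with exactly $d$ ones in each column. Its *edges* are the pairs $(i,j)$ with $M_{ij}=1$. For a set $S$ of columns, $\mathbf 1_S\in\mathbb R^n$ is its indicator vector and $\Gamma(S)$ is the set of rows having an edge to $S$. The mask is an *$(s,\varepsilon,d)$-expander* if

$$
|\Gamma(S)|\ge(1-\varepsilon)\,d\,|S|\qquad\text{whenever }|S|\le s. \tag{2}
$$

## 3 Expander SAE Identifiability

An Expander SAE decoder on the mask $\mathbf M$ is a real matrix $\mathbf W$ that vanishes off the edges and has $\|\mathbf w_j\|_2=1$ for every $j$. Its *flatness factor* is

$$
\beta:=\sqrt d\,\max_{i,j}|W_{ij}| .
$$

**Theorem 3.1** (Mendoza-Smith, 2026, Theorem 3.1). *Let $k\ge1$, and let $\mathbf W$ be an Expander SAE decoder on a $(2k,\varepsilon,d)$-expander with $2\beta^2\varepsilon<1$. Then*

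$$
\|\mathbf W\mathbf u\|_1\ \ge\ c\,\|\mathbf u\|_1,\qquad c:=\sqrt d\left(\frac1\beta-2\beta\varepsilon\right), \tag{3}
$$

*for all $2k$-sparse $\mathbf u\in\mathbb R^n$. In particular, if $\mathbf h=\mathbf b_{\rm dec}+\mathbf W\mathbf x_\star$ with $\mathbf x_\star$ $k$-sparse, then no other $k$-sparse code produces $\mathbf h$, and $\mathbf x_\star$ is the only solution of (1).*

Appendix A contains the complete proof. Taking $\mathbf W=\mathbf M/\sqrt d$ gives $\beta=1$, so the same argument proves the classical bound $\|\mathbf M\mathbf u\|_1\ge(1-2\varepsilon)d\,\|\mathbf u\|_1$.

## 4 Comparison with Earlier Proofs

Expansion is a statement about sets, whereas (3) is a statement about real vectors. The proofs differ in how they pass from one to the other.

| Proof | Passage from sets to vectors | Sets to which (2) is applied |
|---|---|---|
| Berinde et al.; Mendoza-Smith | Sorting, prefix collision bound, weighted collision bound | All prefixes of the sorted support |
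| Khajehnejad et al. | Hall's theorem, with many rows per column | All subsets of the support |
| Appendix A | One comparison of a minimiser with a nearby vector | The support of the minimiser |

### 4.1 Working at a minimiser removes the ordering

The collision argument orders the columns by decreasing $|u_j|$ and calls every edge of a row after the first a collision. It bounds the number of collisions in each prefix, converts these bounds into a weighted one by summation by parts, and applies the reverse triangle inequality in each row. One can write the summation by parts as an integral over the level sets of $|\mathbf u|$, but this keeps the nested family of sets and the weighted estimate.

Our proof has no counterpart to the ordering, the nested sets or the weighted estimate. It never compares one coordinate of $\mathbf u$ with another.

### 4.2 Counting signs removes the matching

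The matching argument assigns $(1-\varepsilon)d$ rows to each column of the support, with no row used twice. It is short once Hall's theorem has supplied this assignment, but the combinatorial work lies in that theorem.

It also needs $(1-\varepsilon)d$ to be an integer, and rounding can lose the whole conclusion. For example, let $\mathbf M$ be the $4\times6$ vertex–edge incidence matrix of $K_4$, and let $\mathbf W=\mathbf M/\sqrt2$. Theorem 3.1 applies with $k=1$, $d=2$, $\varepsilon=1/4$ and $\beta=1$. It gives $c=1/\sqrt2$, which is attained by taking the difference of two columns that share a row. Rounding $(1-\varepsilon)d=3/2$ down to $1$ replaces $\varepsilon$ by $1/2$ and gives $c=0$.

A fractional form of Hall's theorem would repair this loss. Our proof needs no assignment, because each row supplies a nonnegative entry on its own and only the total number of these entries matters.

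## 5 Conclusion

The identifiability theorem for Expander SAEs follows from two elementary facts: shrinking a minimiser cannot lower its ratio, and a nonnegative sum has a nonnegative term. Together they give the original constant under the original hypotheses, with the RIP-1 lower bound for binary expanders as a special case.

## References

B. Bah and J. Tanner (2013). Vanishingly sparse matrices and expander graphs, with application to compressed sensing. *IEEE Transactions on Information Theory*. arXiv:1207.3094.

R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton Conference on Communication, Control, and Computing*. arXiv:0804.4666.

K. C. Chang (2016). Spectrum of the 1-Laplacian and Cheeger's constant on graphs. *Journal of Graph Theory*. Numbering follows arXiv:1412.1150.

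R. Dagli, A. Harrasse, L. Zhang, F. Draye, A. Abdullah, B. Schölkopf and Z. Jin (2026). STRIDE: training data attribution via sparse recovery from subset perturbations. arXiv:2606.05165.

S. Jafarpour, W. Xu, B. Hassibi and R. Calderbank (2009). Efficient and robust compressed sensing using optimized expander graphs. *IEEE Transactions on Information Theory*. Preprint version: arXiv:0806.3802.

M. A. Khajehnejad, A. G. Dimakis, W. Xu and B. Hassibi (2009). Sparse recovery of positive signals with minimal expansion. arXiv:0902.4045, whose numbering we follow. Journal version: *IEEE Transactions on Signal Processing* 59(1):196–208, 2011.

R. Mendoza-Smith (2026). Expander sparse autoencoders: parameter-efficient dictionaries for mechanistic interpretability. arXiv:2607.01799.

## Appendix A: Proofs for Expander SAE decoders

This appendix derives Theorem 3.1 directly from the definitions and then records two consequences.

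### A.1 Proof of Theorem 3.1

*Proof.* Put $b:=\max_{i,j}|W_{ij}|=\beta/\sqrt d$, so that $c=1/b-2b\varepsilon d$. Let $\mathbf u$ minimise $\|\mathbf W\mathbf u\|_1$ over the compact set of $2k$-sparse vectors with $\|\mathbf u\|_1=1$. Write $\lambda$ for the minimum and $S$ for the support of $\mathbf u$. By homogeneity, (3) amounts to $\lambda\ge c$.

Negating a row or a column of $\mathbf W$ changes neither the hypotheses nor $\lambda$. First negate columns, together with the matching coordinates of $\mathbf u$, so that $\mathbf u$ is positive on $S$. Next choose $t>0$ so small that $\mathbf v:=\mathbf u-t\mathbf 1_S$ is still positive on $S$. Finally negate rows so that $\mathbf W\mathbf v\ge0$ coordinatewise. Let $\Sigma:=\sum_i\sum_{j\in S}W_{ij}$.

**Minimality bounds $\Sigma$ from above.** The vector $\mathbf v$ is $2k$-sparse and $\|\mathbf v\|_1=1-t|S|$, so

$$
\lambda=\|\mathbf W\mathbf u\|_1\ \ge\ \sum_i(\mathbf W\mathbf u)_i\ =\ \|\mathbf W\mathbf v\|_1+t\Sigma\ \ge\ \lambda\,(1-t|S|)+t\Sigma .
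$$

Hence $\Sigma\le\lambda|S|$.

**Expansion bounds $\Sigma$ from below.** Every row $i\in\Gamma(S)$ has an edge to $S$ with nonnegative weight, since otherwise $(\mathbf W\mathbf v)_i<0$. Thus at most $d|S|-|\Gamma(S)|\le\varepsilon d|S|$ terms of $\Sigma$ are negative, and each has magnitude at most $b$. Since $1=\|\mathbf w_j\|_2^2\le b\|\mathbf w_j\|_1$,

$$
\Sigma\ \ge\ \sum_{j\in S}\|\mathbf w_j\|_1-2b\,\varepsilon d|S|\ \ge\ \Bigl(\frac1b-2b\varepsilon d\Bigr)|S|\ =\ c\,|S| .
$$

The two bounds give $\lambda\ge c$, which proves (3).

For uniqueness, note that $2\beta^2\varepsilon<1$ means $c>0$. If a $k$-sparse $\mathbf z$ also produces $\mathbf h$, then $\mathbf z-\mathbf x_\star$ is a $2k$-sparse null vector of the decoder, so it is zero by (3). Thus $\mathbf x_\star$ is the only feasible point of (1) with objective value zero. ∎

### A.2 Corollaries

The spark and stability corollaries of Mendoza-Smith (2026) depend only on (3) and follow as they do there.

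**Corollary A.1** (Spark and stability). *Under the hypotheses of Theorem 3.1, any set of at most $2k$ columns of $\mathbf W$ is linearly independent. If $\mathbf x$ and $\mathbf z$ are $k$-sparse and $\|\mathbf W\mathbf z-\mathbf W\mathbf x\|_1\le\eta$, then $\|\mathbf z-\mathbf x\|_1\le\eta/c$.*

*Proof.* Apply (3) to the coefficient vector of a linear dependence for the first claim, and to $\mathbf z-\mathbf x$ for the second. ∎
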